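# Sharp Dimension Bounds for Asymptotic Variance Reduction by Overlapping Batches in Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping batches are used to estimate the optimality gap of a candidate solution to a stochastic program. In the known results for a unique optimal solution, overlapping multiplies the asymptotic variance of the variance estimator by 2/3 at best. We determine, up to absolute constants, how small this ratio can be when optimal solutions are tied. We assume i.i.d. sampling, a compact feasible set, a Lipschitz modulus with more than four moments, and a nondegenerate gap estimator. Among convex problems with $d$ decision variables, the smallest ratio under maximal overlap has order $d^{-2/5}$. For the point estimator it has order $d^{-1/3}$. Two-stage stochastic linear programs attain both orders, and programs of polynomial size attain both exponents to any fixed accuracy. We also find the sharp dependence on the amount of overlap and on the number of optimal vertices.

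**Keywords:** Overlapping batch means; Stochastic programming; Optimality gap estimation; Multiple optimal solutions; Noise sensitivity

## 1 Introduction

Meketon and Schmeiser [1984] showed that letting batches overlap removes one third of the asymptotic variance of the batch means variance estimator. Most of this gain survives under partial overlap [Welch, 1987]. Love and Bayraksan [2015] carried the idea over to the Multiple Replications Procedure (MRP) of Mak et al. [1999]. For their Overlapping Multiple Replications Procedure (OMRP), they recovered the classical constants when the optimal solution is unique and sampling finds it exponentially fast. This paper asks how much more the same procedure can gain.

The problem of interest is

$$z^*=\min_{x\in X}\mathbb E f(x,\xi),\tag{SP}$$

with $X\subset\mathbb R^d$ and optimal set $X^*$. A fixed candidate $\hat x\in X$ has optimality gap $\mu=\mathbb Ef(\hat x,\xi)-z^*$. Each batch of $m$ observations estimates $\mu$ by way of the sampled problem

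$$\min_{x\in X}\frac1m\sum_{i=1}^m f(x,\xi^i).\tag{SP$_m$}$$

Let $R_1$ be the asymptotic variance of the OMRP point estimator divided by that of MRP. Let $R_2$ be the corresponding ratio for the variance estimators. Write $\bar\gamma\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$ for the limiting fraction of a batch that is replaced at each step. The classical values are $R_1=1$ and $R_2=(2+\bar\gamma^2)/3$.

Consider convex problems that satisfy the regularity and nondegeneracy assumptions of §4.1 and whose optimal set has at most $N$ extreme points, where $2\le N\le\infty$. Our main result is that over this class

$$\inf R_1\asymp\max\Big\{\bar\gamma,\ d^{-1/3},\ \frac1{\log N}\Big\},\qquad \inf R_2\asymp\max\Big\{\bar\gamma,\ d^{-2/5},\ \frac1{\log N}\Big\}.\tag{1}$$

Here $\asymp$ means equality up to absolute constant factors. The problem is held fixed as the sample sizes grow.

Two opposing effects produce the exponents. A batch estimator can forget its value after a small change of data only if its bias is large relative to its standard deviation. A large bias, however, ties the estimator to the length of the sampling error, and that length changes slowly. The best problems balance the two effects.

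Several earlier works are close to this one. Su et al. [2023] treat overlapping batches for general functionals with a normal limit, which ties typically destroy. Lam and Qian [2018] allow ties and use resampled batches to improve the standard error of the point estimator. Gains from overlap for nonlinear statistics are also known for block maxima [Bücher and Segers, 2018]. In Gaussian analysis, Chatterjee [2014] and Ding et al. [2015] study the fluctuations and instability of maxima. De et al. [2023] show that some convex sets are sensitive to polynomially small noise. To our knowledge, neither exponent in (1) has appeared before.

We collect two standard expansions in §2 and define the estimators in §3. The lower bounds are proved in §4, and §5 constructs problems that attain them. Concluding remarks are in §6.

## 2 Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $y_\pm=\max(\pm y,0)$. The facts in this section can be found in [O'Donnell, 2014].

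### 2.1 Hermite Expansions

Let $Z,Z'$ be independent standard Gaussian vectors. Put $Z_t=tZ+\sqrt{1-t^2}\,Z'$ and $P_th(z)=\mathbb E[h(Z_t)\mid Z=z]$. If $h_j$ is the Hermite component of $h$ of degree $j$, then $P_th=\sum_jt^jh_j$ and

$$\operatorname{Cov}(h(Z),h(Z_t))=\sum_{j\ge1}t^j\|h_j\|^2.\tag{2}$$

Define $J(h)=\sum_{j\ge1}\|h_j\|^2/j$. Then $\sqrt J$ is a seminorm, $J(h)\le\operatorname{Var}h$, and

$$J(h)\le2\int_0^1\operatorname{Cov}(h(Z),h(Z_t))\,dt\le2J(h).\tag{3}$$

### 2.2 Hoeffding Decompositions

A square-integrable function $u$ of independent variables $\zeta=(\zeta_i)$ has an orthogonal decomposition $u=\sum_\alpha u_\alpha$. The term $u_\alpha$ depends only on $(\zeta_i)_{i\in\alpha}$ and has mean zero in each of them. Form $\zeta'$ by independently keeping each coordinate with probability $t$ and resampling it otherwise. Then

$$\mathbb E[u(\zeta)u(\zeta')]=\sum_\alpha t^{|\alpha|}\|u_\alpha\|^2.\tag{4}$$

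Define $I(u)=\sum_{\alpha\ne\emptyset}\|u_\alpha\|^2/|\alpha|$. Again $\sqrt I$ is a seminorm and $I(u)\le\operatorname{Var}u$.

## 3 Overlapping Multiple Replications Procedure

### 3.1 Batch Structure

There are $n$ observations, and batch $j$ consists of $\xi^{\gamma(j-1)+1},\dots,\xi^{\gamma(j-1)+m}$. We assume that $q=m/\gamma$ and $n/m$ are integers, so there are $n_b=(n-m)/\gamma+1$ batches. All limits are taken with $m\to\infty$, $n/m\to\infty$ and $1/q\to\bar\gamma$. MRP is the case $q=1$. Maximal overlap, $\gamma=1$, has $\bar\gamma=0$.

### 3.2 Definition of Estimators

Let $\Delta(x,\xi)=f(\hat x,\xi)-f(x,\xi)$. Let $x_j^*$ be any measurable choice of optimal solution for batch $j$, and let $B(i)$ be the set of batches containing observation $i$. The estimators of Love and Bayraksan [2015] are

$$G_j=\frac1m\sum_{i:\,j\in B(i)}\Delta(x_j^*,\xi^i),\qquad \bar G=\frac1n\sum_{i=1}^n\frac1{|B(i)|}\sum_{j\in B(i)}\Delta(x_j^*,\xi^i),$$

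$$VG=\frac1{(n/m-1)\,n_b}\sum_{j=1}^{n_b}(G_j-\bar G)^2.$$

## 4 Theoretical Results

We first express the variance ratios through a Gaussian support function and then bound them from below.

### 4.1 Assumptions

**B1** The observations are i.i.d.

**B2** $X$ is compact, $f(\hat x,\xi)$ is integrable, and $|f(x,\xi)-f(y,\xi)|\le L(\xi)|x-y|$ with $\mathbb EL^{p_0}<\infty$ for some $p_0>4$.

**B3** $\operatorname{Var}\Delta(x,\xi)>0$ for some $x\in X^*$.

**B4** Either $X$ and every $f(\cdot,\xi)$ are convex (the *convex case*), or $X$ is finite (the *finite case*).

Assumption B3 prevents both limiting variances in a ratio from vanishing. We let $N\in[2,\infty]$ be an upper bound on the number of extreme points of $X^*$ in the convex case, and on $|X^*|$ in the finite case.

### 4.2 Gaussian Counterparts

Let $\tilde\Delta=\Delta-\mathbb E\Delta$. Choose vectors $a(x)\in\mathbb R^D$, $x\in X^*$, such that

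$$\langle a(x),a(y)\rangle=\mathbb E[\tilde\Delta(x,\xi)\tilde\Delta(y,\xi)].$$

This is clearly possible in the finite case. In the convex case, take $x,y\in X^*$ and $\lambda\in[0,1]$. The variable $\lambda f(x,\xi)+(1-\lambda)f(y,\xi)-f(\lambda x+(1-\lambda)y,\xi)$ is nonnegative with mean zero, so it vanishes a.s. Thus $x\mapsto\tilde\Delta(x,\cdot)\in L^2$ is affine on $X^*$, and we may take $a$ affine with $D\le d+1$.

Define

$$M(z)=\max_{x\in X^*}\langle a(x),z\rangle,\qquad b=\mathbb EM(Z)\ge0,\qquad Y=M-b,\qquad v=\|Y\|.$$

The function $M$ is convex and positively homogeneous. It is a maximum of at most $N$ linear forms, and $v>0$ by B3. For $p=1,2$, let $\rho_p(t)$ be the correlation of $Y(Z)^p$ and $Y(Z_t)^p$, and set

$$R_p(1/q)=\frac1q\sum_{|i|<q}\rho_p(1-|i|/q),\qquad R_p(0)=2\int_0^1\rho_p(t)\,dt.$$

Since $R_p(1)=1$, the next statement identifies these numbers with the ratios of §1. It is a preparatory step based on the limit theory of Shapiro [1991].

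**Proposition 1.** *Under B1–B4,*

$$n\operatorname{Var}\bar G\to R_1(\bar\gamma)\operatorname{Var}Y,\qquad \frac nm\operatorname{Var}(nVG)\to R_2(\bar\gamma)\operatorname{Var}(Y^2).$$

*Proof.* In this proof, $O(\cdot)$ may depend on the problem. For deterministic weights $\omega_i$,

$$\Big\|\sup_{x\in X}\Big|\sum_i\omega_i\tilde\Delta(x,\xi^i)\Big|\Big\|_{p_0}=O\Big(\big(\textstyle\sum_i\omega_i^2\big)^{1/2}\Big).\tag{5}$$

Indeed, given the data, the symmetrized process vanishes at $\hat x$ and is sub-Gaussian for the metric $(\sum_i\omega_i^2L(\xi^i)^2)^{1/2}|x-y|$. The entropy bound [van der Vaart and Wellner, 1996, §§2.2–2.3] and Minkowski's inequality give (5).

Put $e(x)=\mathbb Ef(x,\xi)-z^*$ and $T_j=\sqrt m\,(G_j-\mu)$. Let $\mathbb G_j(x)$ be $m^{-1/2}$ times the sum of $\tilde\Delta(x,\xi^i)$ over batch $j$. Then

$$T_j=\max_{x\in X}\{\mathbb G_j(x)-\sqrt m\,e(x)\}.$$

Both $|T_j|$ and $\sqrt m\,e(x_j^*)$ are at most $2\sup|\mathbb G_j|$, so they are bounded in $L^{p_0}$.

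We first remove the effect of the fringe batches. We have

$$n(\bar G-\mu)=\sum_j\ \sum_{i:\,j\in B(i)}\frac{\tilde\Delta(x_j^*,\xi^i)-e(x_j^*)}{|B(i)|}.$$

For $q\le j\le n_b-q+1$, the inner sum equals $\gamma(G_j-\mu)$. For $j<q$, its squared weights add up to $\gamma\sum_{l=j}^{j+q-1}\min(l,q)^{-2}\le3\gamma/j$. By (5) and Cauchy–Schwarz, the inner sum is then $O(\sqrt{\gamma/j})$ in $L^4$, as is $\gamma(G_j-\mu)$. The other end is symmetric, and $\sum_{j<q}\sqrt{\gamma/j}\le2\sqrt m$. With $\bar T$ the average of the $T_j$, we obtain

$$\sqrt m\,(\bar G-\mu)=\bar T+O_{L^4}(m/n).\tag{6}$$

Let $Y_j=T_j-\mathbb ET_j$. Batches with equal indices modulo $q$ are independent. Applying the fourth moment bound for independent sums to each class gives $\|\bar T-\mathbb E\bar T\|_4=O(\sqrt{m/n})$. Expanding the squares in $VG$ and using (6),

$$\Big(1-\frac mn\Big)nVG=\frac1{n_b}\sum_jY_j^2+O_{L^2}(m/n).\tag{7}$$

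Now take two batches whose shared fraction tends to $t$. By the central limit theorem for Lipschitz classes, their processes converge jointly in $C(X)$ to Gaussian processes whose cross-covariance is $t$ times their covariance. If continuous functions $g_m$ converge uniformly to $g$, then $\max_X(g_m-\sqrt m\,e)\to\max_{X^*}g$. Hence the two batch statistics converge in law to $(M(Z),M(Z_t))$.

Joint moments up to order four also converge, since $p_0>4$. As the sequence of shared fractions was arbitrary, this convergence is uniform in the shared fraction. Therefore

$$\frac nm\operatorname{Var}\Big(\frac1{n_b}\sum_jY_j^p\Big)=\frac n{mn_b}\sum_{|i|<q}\Big(1-\frac{|i|}{n_b}\Big)\operatorname{Cov}(Y_1^p,Y_{1+|i|}^p)\to R_p(\bar\gamma)\operatorname{Var}(Y^p).$$

The remainders in (6) and (7) are $o(\sqrt{m/n})$ in $L^2$, so they do not affect the limits. ∎

By (2), $\rho_p$ is increasing and convex on $[0,1]$, with $\rho_p(t)\le t$. Since $R_p(1/q)$ is the trapezoidal approximation to $R_p(0)$,

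$$\max\{\bar\gamma,R_p(0)\}\le R_p(\bar\gamma)\le\min\{1,\ \bar\gamma+R_p(0)\}.\tag{8}$$

It therefore suffices to study maximal overlap. With a unique optimum, $M$ is linear and $\rho_p(t)=t^p$, which gives the classical ratios.

### 4.3 Limits on Variance Reduction

We measure the bias against the fluctuations by

$$\beta=b/v,\qquad \beta_4=b/\|Y\|_4\le\beta.$$

Four lemmas precede the main bound. The first says that the upper tail of $Y$ carries a fixed share of its moments. It combines Ehrhard's inequality with the convex transformation argument of van Zwet [1964].

**Lemma 1.** *There is an absolute $c_0>0$ such that*

$$\|Y_+\|\ge v/\sqrt2,\qquad \|(Y-2v)_+\|_4\ge c_0\|Y\|_4,\qquad \operatorname{Var}(Y^2)\ge c_0^4v^4.$$

*Proof.* Scale so that $v=1$. A convex function of a Gaussian vector has the law of $\psi(g)$, where $g\sim N(0,1)$ and $\psi$ is convex and nondecreasing [Ehrhard, 1983; Valettas, 2017, Lemma 2.2]. We claim that

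$$\mathbb E\Psi(Y)\ge\mathbb E\Psi(g)\quad\text{whenever $\Psi'$ is convex and of polynomial growth.}\tag{9}$$

Assume that $\psi$ is not the identity. Since $\mathbb E[\psi(g)-g]=0$, the set $\{s:\psi(s)<s\}$ is a nonempty proper open interval. Suppose it is a half-line with endpoint $s_1$. Then $(\psi(g)-g)(\psi(g)+g-2s_1)$ has constant sign and is not a.s. zero. This is impossible, because its mean is zero. So the interval is $(s_1,s_2)$ with finite endpoints, both fixed by $\psi$.

Let $l$ be the affine function agreeing with $\Psi'$ at $s_1$ and $s_2$. The difference $\Psi'-l$ is nonpositive between these points and nonnegative elsewhere. By monotonicity, $g$ and $\psi(g)$ lie in the same one of the three closed intervals cut out by $s_1,s_2$. Hence $\int_g^{\psi(g)}(\Psi'-l)\ge0$. Also $\mathbb E\int_g^{\psi(g)}l=0$, because the first two moments agree. This proves (9).

Taking $\Psi(y)=y_+^2$, $(y-2)_+^4$ and $-y_-^4$ gives $\|Y_+\|^2\ge1/2$, $\|(Y-2)_+\|_4\ge c$ and $\mathbb EY_-^4\le3/2$. Thus

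$$\|Y\|_4\le4+\|(Y-2)_+\|_4\le C\|(Y-2)_+\|_4.$$

The last assertion follows from $|Y^2-1|\ge(Y-2)_+^2$. ∎

**Lemma 2.** *$R_1(0)\ge c/(1+\beta)$ and $R_2(0)\ge c/(1+\beta_4)$.*

*Proof.* Let $t=1-\epsilon$ with $0<\epsilon\le1/2$. Monotonicity of $\rho_p$ gives

$$R_p(0)\ge2\epsilon\,\rho_p(t^2)=2\epsilon\,\frac{\operatorname{Var}P_t(Y^p)}{\operatorname{Var}(Y^p)}.\tag{10}$$

By Jensen's inequality and homogeneity, $P_tM\ge tM$. Consequently $|P_tY|\ge(Y/2-\epsilon b)_+$.

For $p=1$, take $\epsilon=\min\{1/2,\,1/(8\beta)\}$. Lemma 1 gives $\|P_tY\|\ge\|Y_+\|/2-\epsilon b\ge v/5$, and (10) applies.

For $p=2$, use $P_t(Y^2)\ge(P_tY)^2$ and $(s_+^2-v^2)_+\ge(s-v)_+^2$. These give

$$\|P_t(Y^2)-v^2\|^{1/2}\ge\|(Y/2-v-\epsilon b)_+\|_4\ge\frac{c_0}2\|Y\|_4-\epsilon b.$$

With $\epsilon=\min\{1/2,\,c_0/(4\beta_4)\}$, the right side is at least $c_0\|Y\|_4/4$. Since $\operatorname{Var}(Y^2)\le\|Y\|_4^4$, (10) finishes the proof. ∎

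A large gain thus requires a large bias. The next lemma shows that too large a bias prevents it.

**Lemma 3.** *$R_1(0)\ge\beta^2/(4D)$ and $R_2(0)\ge\beta_4^4/(8D(D+2))$.*

*Proof.* The radial polynomials

$$H_2=|z|^2-D,\qquad H_4=|z|^4-2(D+2)|z|^2+D(D+2)$$

have pure Hermite degrees 2 and 4. Their squared norms are $2D$ and $8D(D+2)$. If $h$ is positively homogeneous of degree $s$, polar coordinates give

$$\mathbb E[h|Z|^2]=(D+s)\,\mathbb Eh,\qquad \mathbb E[h|Z|^4]=(D+s)(D+s+2)\,\mathbb Eh.$$

Hence $\mathbb E[hH_2]=s\,\mathbb Eh$ and $\mathbb E[hH_4]=s(s-2)\,\mathbb Eh$. Applying this to $1$, $M$ and $M^2$ yields

$$\mathbb E[YH_2]=b,\qquad \mathbb E[Y^2H_4]=2b^2.$$

Thus $J(Y)\ge b^2/(4D)$ and $J(Y^2)\ge b^4/(8D(D+2))$. Now use (3). ∎

The last lemma follows from an argument of Nazarov [2003]; compare [De et al., 2023, Proposition 69]. For forms of equal variance, it follows from [Ding et al., 2015, Corollary 1.9].

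**Lemma 4.** *If a nonconstant $M$ is a maximum of at most $N\ge2$ linear forms, then $\beta\le C\log N$.*

*Proof.* Let $a_i$ be the distinct nonzero coefficient vectors. For $s>0$, put $\tau_i=s/|a_i|$ and $\pi_i=\mathbb P(M\le s\mid\langle a_i,Z\rangle=s)$. With $\Phi$ the normal distribution function, the density of $M$ at $s$ is $s^{-1}\sum_i\tau_i\Phi'(\tau_i)\pi_i$.

The outward normal prisms over the facets of $\{M\le s\}$ are disjoint, so $\sum_i(1-\Phi(\tau_i))\pi_i\le1$. When $\tau^2\le4\log N$, use $\tau\Phi'(\tau)\le(1+\tau^2)(1-\Phi(\tau))$. Otherwise use $\tau\Phi'(\tau)\le e^{-\tau^2/4}\le1/N$. The density is therefore at most $(2+4\log N)/s$. If $\beta\ge4$, Chebyshev's inequality gives

$$\tfrac34\le\mathbb P(|M-b|\le2v)\le8(2+4\log N)/\beta.\qquad∎$$

**Theorem 1.** *Under B1–B4, for $p=1,2$,*

$$R_p(\bar\gamma)\ge\max\Big\{\bar\gamma,\ \frac c{1+\beta},\ \frac c{\log N}\Big\}.$$

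*In the convex case, moreover,*

$$R_1(\bar\gamma)\ge c\,d^{-1/3},\qquad R_2(\bar\gamma)\ge c\,d^{-2/5},\qquad R_1(\bar\gamma)R_2(\bar\gamma)^2\ge c/d.$$

*Proof.* The first assertion follows from (8) and Lemmas 2 and 4. In the convex case $D\le2d$, so Lemmas 2 and 3 give

$$R_1(\bar\gamma)\ge c\max\Big\{\frac1{1+\beta},\frac{\beta^2}d\Big\},\qquad R_2(\bar\gamma)\ge c\max\Big\{\frac1{1+\beta_4},\frac{\beta_4^4}{d^2}\Big\}.$$

Splitting into cases at $\beta=d^{1/3}$ and at $\beta_4=d^{2/5}$ proves the two separate bounds. The same inequalities imply $R_1\ge c(1+\beta)^2/d$ and $R_2\ge c/(1+\beta)$, which give the product bound. ∎

## 5 Extremal Problems

We now show that Theorem 1 is sharp. The problems are described in §5.1 and analyzed in §§5.2–5.3. The resulting ratios appear in §5.4.

### 5.1 Test Problems

Fix an integer $w\ge2$. Let $F_0(g)=g$ on $\mathbb R$, and define recursively

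$$F_\ell(g)=\max_{1\le i\le8^w}\ \sum_{j=1}^wF_{\ell-1}(g_{ij}),$$

where the $g_{ij}$ are disjoint blocks of coordinates. Recursive composition as a source of noise sensitivity comes from the Boolean setting [Mossel and O'Donnell, 2003].

The function $F_\ell$ is the support function of a polytope $\mathcal P_\ell$ in dimension $(w8^w)^\ell$. Its number of vertices satisfies $N_\ell\le8^wN_{\ell-1}^w$. Hence $N_1\le8^w$ and $\log N_\ell\le Cw^\ell$.

The polytope has a short linear description of the kind used for dynamic programs [Martin et al., 1990]. Attach a nonnegative variable to each node of the formula. Require the children of a maximum to add up to their parent, and the children of a sum to equal their parent. If the root has value $\lambda\ge0$, the vector of leaves ranges over $\lambda\mathcal P_\ell$.

Let $D=d-1$, let $A$ be a matrix with $(w8^w)^\ell$ rows and $D$ columns, and put $K=A^{\mathsf T}\mathcal P_\ell$. Scale $A$ so that $|a|_1\le1/2$ on $K$. Let $\xi$ be uniform on the $2D$ signed coordinate vectors of $\mathbb R^D$. For $x=(y,\tau)\in X=[-1,1]^D\times[0,1]$, set

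$$f(x,\xi)=\tau-\langle y,\xi\rangle+2\min_{u\in(1-\tau)\mathcal P_\ell}|y-A^{\mathsf T}u|_1,\qquad \hat x=(0,1).\tag{11}$$

This is a two-stage stochastic linear program with $d$ first-stage variables. Its second stage has $O(d+(w8^w)^\ell)$ variables and constraints.

The optimal set is $K\times\{0\}$, the gap is $\mu=1$, and $\Delta=1+\langle y,\xi\rangle$ on $X^*$. Thus $M(z)$ is a positive multiple of $F_\ell(Az)$, and the multiple does not affect $R_1$ or $R_2$. Assumptions B2–B4 hold whenever $K\ne\{0\}$.

Every solution of every sampled problem lies in $X^*$. Indeed, for any sample mean $\bar\xi$, the penalty forces $y=(1-\tau)a$ with $a\in K$. The cost is then $-\langle a,\bar\xi\rangle+\tau(1+\langle a,\bar\xi\rangle)$, which increases strictly in $\tau$. The departure from the classical ratios is therefore due to ties alone.

### 5.2 Sensitivity to Resampling

We show that each level of the recursion divides $J/\operatorname{Var}$ by a factor of order $w$.

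**Lemma 5.** *Let $\zeta_1,\dots,\zeta_s$ be independent, and let $E_i$ be an event of probability $\pi$ determined by $\zeta_i$. Suppose $u(\zeta)$ vanishes unless at least $(\pi+\delta)s$ of these events occur, where $0<\delta\le1$. Then $I(u)\le16\|u\|^2/(\delta^2s)$.*

*Proof.* Let $\nu$ count the events that occur. Put $y=\delta/4$ and $V=(1-y)^{-\nu}$. With $\zeta'$ as in (4),

$$\frac{\mathbb E[V(\zeta')\mid\zeta]}{V(\zeta)}=\prod_i\Big[t+(1-t)\Big(1+\frac{\pi y}{1-y}\Big)(1-y1_{E_i})\Big]\le\exp\Big\{(1-t)y\Big(\frac{\pi s}{1-y}-\nu\Big)\Big\}.$$

Since $\pi/(1-y)\le\pi+\delta/2$, this is at most $e^{-(1-t)\delta^2s/8}$ wherever $u\ne0$. The pair $(\zeta,\zeta')$ is exchangeable, so the arithmetic–geometric mean inequality gives

$$\mathbb E[u(\zeta)u(\zeta')]\le\mathbb E\Big[u(\zeta)^2\,\frac{V(\zeta')}{V(\zeta)}\Big]\le e^{-(1-t)\delta^2s/8}\|u\|^2.$$

Integrate over $t\in[0,1]$, using (4) and $1/|\alpha|\le2/(|\alpha|+1)$. ∎

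We need three facts about log-concave densities on the line.

- Their convolutions and their distribution functions are log-concave [Prékopa, 1973].
- A log-concave variable with mean 0 and variance 1 satisfies $\mathbb P(|\zeta|>s)\le e^{1-s}$ [Lovász and Vempala, 2007].
- For independent log-concave variables, the conditional mean of a coordinatewise nondecreasing function, given their sum, is nondecreasing in that sum [Efron, 1965].

**Lemma 6.** *Let $\zeta_{ij}$, $i\le8^w$, $j\le w$, be i.i.d. with a log-concave density. Put $S_i=\sum_j\zeta_{ij}$ and $U=\max_iS_i$. Every square-integrable $\phi(U)$ satisfies*

$$I(\phi(U))\le(C_0/w)\operatorname{Var}\phi(U),$$

*where $C_0\ge1$ is absolute.*

*Proof.* Standardize the entries, and put $\pi=\mathbb P(\zeta>0)$.

*A threshold.* Let $\mathbb P_\theta$ tilt each entry by $e^{\theta\zeta}$. The tail bound and Hölder's inequality give $\mathbb E\zeta_+\ge c$. For small $\theta>0$, the tail bound also gives

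$$\mathbb E[(1_{\{\zeta>0\}}-\pi)e^{\theta\zeta}]\ge\theta\,\mathbb E\zeta_+-C\theta^2.$$

We can therefore fix absolute $\theta,\delta>0$ with $\mathbb P_\theta(\zeta>0)\ge\pi+2\delta$ and $\mathbb Ee^{2\theta\zeta}\le2$.

Let $s_0$ be the $\mathbb P_\theta$-median of a row sum $S$, and put $\pi_0=\mathbb P(S>s_0)$. Tilting increases $S$ stochastically, so $\pi_0\le1/2$. The likelihood ratio of a row has second moment at most $2^w$, so Cauchy–Schwarz gives $\pi_0\ge2^{-w-2}$.

*One row.* Let $E$ be the event that fewer than $(\pi+\delta)w$ entries of the row are positive. Hoeffding's inequality gives $\mathbb P_\theta(E)\le e^{-2\delta^2w}$. The function $\mathbb P(E\mid S=s)$ is unchanged by tilting, and it is nonincreasing by Efron's theorem. It is therefore at most $2e^{-2\delta^2w}$ for $s>s_0$.

Suppose $\psi$ vanishes on $(-\infty,s_0]$. Apply the last bound to $\psi(S)1_E$ and Lemma 5 to $\psi(S)1_{E^c}$. This gives

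$$I(\psi(S))\le\Big(4e^{-2\delta^2w}+\frac{32}{\delta^2w}\Big)\|\psi(S)\|^2\le\frac Cw\operatorname{Var}\psi(S),\tag{12}$$

where the last step uses $\pi_0\le1/2$. After subtracting a constant, the outer inequality holds for every square-integrable function of $\max(S,s_0)$.

*All rows.* Assume $\mathbb E\phi(U)=0$, and write $\phi(U)=u+u'$ with $u=\phi(U)1_{\{U>s_0\}}$. Decompose $u$ as in §2.2, treating whole rows as coordinates. The form $I$, still taken with respect to entries, is additive over these components. Each component is a function of the variables $\max(S_i,s_0)$.

For each nonconstant component, select a row it involves and apply (12) with the other rows frozen. Counting only the entries of that row can only increase the weights $1/|\alpha|$. Summing over components gives $I(u)\le(C/w)\operatorname{Var}u$.

Finally, $u'$ vanishes unless all $8^w$ events $\{S_i\le s_0\}$ occur. Apply Lemma 5 to the rows, with $1-\pi_0$ and $\pi_0$ in place of $\pi$ and $\delta$. Counting rows instead of entries again increases $I$, so

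$$I(u')\le\frac{16\|u'\|^2}{\pi_0^2\,8^w}\le256\cdot2^{-w}\|u'\|^2.$$

The result follows from $I(\phi(U))\le2I(u)+2I(u')$. ∎

**Lemma 7.** *For standard Gaussian $g$, the variable $F_\ell(g)$ has a log-concave density. Every square-integrable $\phi(F_\ell)$ satisfies*

$$J(\phi(F_\ell))\le(C_0/w)^\ell\operatorname{Var}\phi(F_\ell).$$

*Proof.* A maximum of $s$ i.i.d. variables with distribution function $H$ has density $sH^{s-1}H'$. So both steps of the recursion preserve log-concavity.

The inequality holds for $\ell=0$. Assume it at level $\ell-1$ with constant $\Lambda$. Decompose $u=\phi(F_\ell)$ with respect to the variables $\zeta_{ij}=F_{\ell-1}(g_{ij})$. Each Hermite term of $u_\alpha$ has degree $k_\iota\ge1$ in each block $\iota\in\alpha$ and degree zero in the other blocks. Hence $J(u)=\sum_{\alpha\ne\emptyset}J(u_\alpha)$.

The harmonic mean inequality gives

$$\frac1{\sum_{\iota\in\alpha}k_\iota}\le\frac1{|\alpha|^2}\sum_{\iota\in\alpha}\frac1{k_\iota}.$$

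Apply the induction hypothesis in each block with the others frozen. We obtain $J(u_\alpha)\le\Lambda\|u_\alpha\|^2/|\alpha|$. Thus $J(u)\le\Lambda I(u)$, and Lemma 6 completes the induction. ∎

### 5.3 Reduction of Dimension

We choose $A$ at random, in the spirit of the random polytopes of Nazarov [2003].

**Lemma 8.** *Let $D\ge4$, $\ell\ge1$ and $k=w^\ell$. There is a matrix $A$ for which $F_\ell(Az)$ is nonconstant and*

$$R_1(0)\le C\Big(\frac{C_0^\ell}k+\frac{k^2}D\Big),\qquad R_2(0)\le C\Big(\frac{C_0^\ell}k+\frac{k^4}{D^2}\Big).$$

*Proof.* Rescale $F_\ell$ to a function $F$ of Gaussian variance 1. Put $b_0=\mathbb EF$, $W=F-b_0$ and $\eta=C_0^\ell/k$. Lemmas 4 and 7 and the log-concave tail bound give

$$b_0\le Ck,\qquad \|W\|_4\le C,\qquad J(W)\le\min(1,\eta),\qquad J(W^2)\le C\eta.$$

Give $A$ independent standard normal entries. Write $Z=\sqrt D\,r\,\Theta$, where $\Theta$ is uniform on the unit sphere and independent of $r\ge0$. For $\bar r=\mathbb Er\le1$, Gaussian concentration gives $\|r-\bar r\|_8\le C/\sqrt D$.

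*Transfer of sensitivity.* For a centered square-integrable $h$ and a polynomial $\psi$, we claim that

$$\mathbb E_A\,J\big(\psi(r)h(A\Theta)\big)\le16\,\mathbb E[\psi(r)^2(1+r^2)]\,J(h).\tag{13}$$

Let $\kappa_t$ be the cosine of the angle between $Z$ and $Z_t$. Given these vectors, the images of their directions under $A$ are standard Gaussian vectors with correlation $\kappa_t$. By (2), (3) and exchangeability of $(Z,Z_t)$, the left side of (13) is at most

$$2\sum_{j\ge1}\|h_j\|^2\,\mathbb E\Big[\psi(r)^2\int_0^1|\kappa_t|^j\,dt\Big].$$

Let $\chi$ be the length of the component of $Z'$ orthogonal to $Z$, and put $\lambda=\chi^2/(|Z|^2+|Z'|^2)$. Then

$$1-\kappa_t^2=(1-t^2)\chi^2/|Z_t|^2\ge(1-t)\lambda.$$

It follows that $\int_0^1|\kappa_t|^jdt\le2/(j\lambda)$. Given $Z$, the variable $\chi^2$ is chi-square with $D-1$ degrees of freedom, so

$$\mathbb E[\lambda^{-1}\mid Z]=1+\frac{|Z|^2+1}{D-3}\le2+4r^2.$$

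This proves (13).

*Numerators.* Take $M(z)=F(Az)/\sqrt D$. Put $\omega=W(A\Theta)$, $\bar\omega=\mathbb E_\Theta\omega$ and $\sigma=b_0(r-\bar r)$. Then

$$Y=\tilde Y-\bar r\bar\omega,\qquad \tilde Y=\sigma+r\omega,\qquad \tilde Y^2=\sigma^2+r^2+2\sigma r\omega+r^2(\omega^2-1).$$

Bound the purely radial terms by their variances and the other terms by (13). The term $2\sigma r\omega$ contributes at most $C(k^2/D)J(W)\le C(\eta+k^4/D^2)$. Therefore

$$\mathbb E_AJ(Y)\le C(\eta+k^2/D),\qquad \mathbb E_AJ(\tilde Y^2)\le C(\eta+k^4/D^2+1/D).\tag{14}$$

For independent directions $\Theta,\Theta'$, the odd moments of $\langle\Theta,\Theta'\rangle$ vanish and the positive even moments are at most $1/D$. Hence

$$\mathbb E_A\bar\omega^2=\sum_{j\ge1}\|W_j\|^2\,\mathbb E\langle\Theta,\Theta'\rangle^j\le1/D.\tag{15}$$

*Denominators and choice of $A$.* Conditioning on $r$ shows that $v^2\ge V_A:=\operatorname{Var}_\Theta\omega$. By (15), $\mathbb E_AV_A\ge3/4$, while $\mathbb E_AV_A^2\le\|W\|_4^4\le C$. The Paley–Zygmund inequality gives $\mathbb P_A(V_A\ge3/8)\ge c$.

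By Markov's inequality, some $A$ in this event keeps $J(Y)$, $J(\tilde Y^2)$ and $\bar\omega^2$ within an absolute factor of the bounds in (14) and (15). Fix such an $A$. Lemma 1 gives $\operatorname{Var}(Y^2)\ge cv^4$. Also,

$$J(Y^2)\le2J(\tilde Y^2)+8\bar\omega^2v^2,$$

because $Y^2=\tilde Y^2-2\bar r\bar\omega Y-\bar r^2\bar\omega^2$. Both assertions now follow from (3) and $1/D\le1/k+k^4/D^2$. ∎

### 5.4 Attainable Variance Reduction

**Theorem 2.** *Among problems satisfying B1–B4, the following hold for every $d\ge1$ and every $\bar\gamma$ allowed in §3.1.*

*(i) For every $N\in[2,\infty]$, the infima over convex problems satisfy (1). Each is attained up to a constant by a two-stage stochastic linear program with at most $2d$ scenarios.*

*(ii) For every $k\in[d^{1/3},d^{2/5}]$, one such program has both $R_1(0)\le Ck^2/d$ and $R_2(0)\le C/k$. Thus the product bound of Theorem 1 is sharp throughout this range.*

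*(iii) Over problems with $X\subseteq\{0,1\}^d$ and arbitrary costs, both infima have order $\max\{\bar\gamma,1/d\}$.*

*Proof.* Theorem 1 supplies all the lower bounds. By (8), it suffices to prove the upper bounds for $\bar\gamma=0$.

If a choice below gives $D<4$ or $w<2$, the target bounds exceed an absolute constant. Any admissible problem then suffices, since $R_p\le1$. An example is $f=(1+\xi)\sum_ix_i$ on $[0,1]^d$ or $\{0,1\}^d$, with $\xi$ uniform on $\{\pm1/2\}$ and $\hat x=(1,\dots,1)$.

Otherwise use (11) and Lemma 8 with $\ell=1$. The optimal set has at most $8^w$ vertices, and

$$R_1(0)\le C(1/w+w^2/D),\qquad R_2(0)\le C(1/w+w^4/D^2).$$

For (i), take $w=\lfloor\min\{D^{1/3},\log_8N\}\rfloor$ for $R_1$ and $w=\lfloor\min\{D^{2/5},\log_8N\}\rfloor$ for $R_2$. For (ii), take $w=\lfloor k\rfloor$.

For (iii), take $w=\lfloor(d-1)/3\rfloor$ and build (11) with $D=w^3$. Retain only $\hat x$ and the optimal vertices, and label these at most $8^w+1\le2^d$ points by distinct binary vectors. This leaves $M$ unchanged, and both ratios are at most $C/w$. ∎

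By Theorem 1, a ratio $R_2$ of order $d^{-2/5}$ requires at least $\exp(\Omega(d^{2/5}))$ optimal vertices. A program that comes close to this ratio can nevertheless be small.

**Theorem 3.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For each $d$, there is a two-stage stochastic linear program satisfying B1–B4, with $d$ first-stage variables, at most $2d$ scenarios, and at most $C_\epsilon d^{C_\epsilon}$ variables and constraints, such that*

$$R_2(\bar\gamma)\le\bar\gamma+C_\epsilon d^{-2/5+\epsilon}.$$

*Another such program has $R_1(\bar\gamma)\le\bar\gamma+C_\epsilon d^{-1/3+\epsilon}$.*

*Proof.* Fix $w\ge2$ with $w^\epsilon\ge C_0$. Values of $d$ bounded in terms of $\epsilon$ are handled as in the previous proof. For the rest, let $\ell\ge1$ be the largest integer with $k=w^\ell\le D^{2/5}$. Then

$$C_0^\ell/k\le k^{\epsilon-1}\le wD^{-2/5+\epsilon},\qquad k^4/D^2\le D^{-2/5}.$$

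Lemma 8 and (8) give the bound on $R_2$. The size of (11) is polynomial in $d$, because $(w8^w)^\ell=k^{1+w\log8/\log w}$. For $R_1$, replace $D^{2/5}$ by $D^{1/3}$. ∎

## 6 Conclusions

The two-thirds ratio of Love and Bayraksan [2015] does not limit OMRP once optimal solutions are tied. For convex problems satisfying B1–B4, overlapping can divide the asymptotic variance of the variance estimator by a factor of order $d^{2/5}$, and that of the point estimator by a factor of order $d^{1/3}$. Neither order can be improved, and no single sequence of problems attains both.

A gain by a factor $k$ requires asymptotically at least $k$ times as many sampled problems as MRP. It also requires $1+\beta\ge ck$, so large gains occur only when the batch bias dominates the batch standard deviation. Overlapping does not remove that bias.

Our constants are not optimized, and we have not determined the sample sizes at which the limits become accurate. It also remains open whether linear programs of polynomial size can attain the two orders without the loss of $d^\epsilon$.
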